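# An $n^{1/5}$ threshold in the compression of unknown alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pattern of a string records which of its symbols are equal, but not what they are. Jevtić, Orlitsky and Santhanam bounded the worst-case redundancy of *i.i.d.* patterns from below by replacing the probability of each pattern with that of a single string. We ask how much this replacement loses. For length-$n$ strings over $m=o(n^{1/3})$ symbols, we show that the loss is $(c_1+o(1))\,m^{5/2}/\sqrt n+o(1)$ nats, where $c_1\approx0.299$ is an explicit integral, and we expand it to all orders in $(m^3/n)^{1/2}$. This determines the worst-case pattern redundancy to within an additive $o(1)$ whenever $m\le n^{1/3-\epsilon}$ for a fixed $\epsilon>0$. We also show that, among all alphabet sizes, passing from strings to patterns lowers the worst-case redundancy by $\ln m!+o(1)$ if and only if $m=o(n^{1/5})$. The proof applies a cluster expansion and a saddle-point analysis to a generating function of the redundancy itself.

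## 1 Introduction

When the alphabet of a source is large or unknown, it is natural to describe a string in two parts: a dictionary that lists its symbols in order of appearance, and a *pattern* that replaces each symbol by its rank in that list [1, 2, 3]. For example, "banana" has pattern 123232.

Let $\hat R(\mathcal I^n_m)$ be the worst-case redundancy of length-$n$ *i.i.d.* strings over $m$ symbols, and let $\hat R(\mathcal I^n_{m,\Psi})$ be that of their patterns. We measure both in nats. The first is known precisely, even when $m$ grows with $n$ [4]. The second is harder to evaluate, since the probability of a pattern is a permanent, and this permanent must be maximized over all distributions.

A pattern arises from at most $m!$ strings. This gives a lower bound that goes back to Åberg, Shtarkov and Smeets [1],

$$\hat R(\mathcal I^n_{m,\Psi})\ \ge\ \hat R(\mathcal I^n_m)-\ln m!. \tag{1}$$

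Jevtić, Orlitsky and Santhanam [2] bounded the highest probability of a pattern by the highest probability of one string with that pattern. For unrestricted alphabets, they evaluated the resulting *single-string bound* to within $o(1)$. Its leading term is $\frac32n^{1/3}$.

The known upper bounds are much less precise. For unrestricted alphabets, the $O(\sqrt n)$ bound of [3] was improved in [5] to $n^{1/3}$ times a power of $\ln n$. For $m$ symbols and average-case redundancy, Shamir [6] obtained a lower bound of about $\frac12\ln(n/m^3)$ per parameter and, when all symbols are likely to appear, an upper bound of about $\frac12\ln(n/m^2)$.

In this paper we ask for which alphabet sizes the single-string bound is *exact*, and what it misses when it is not. Write $\hat R^-(\mathcal I^n_{m,\Psi})$ for the single-string bound on $m$ symbols, and let

$$\rho\stackrel{\rm def}{=}\sqrt{m^3/n}.$$

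In Theorem 10 we show that there are constants $c_1,c_2,\ldots$ such that, for every fixed $K\ge0$ and all $m=o(n^{1/3})$,

$$\hat R(\mathcal I^n_{m,\Psi})=\hat R^-(\mathcal I^n_{m,\Psi})+m\sum_{k=1}^{K}c_k\rho^k+O(m\rho^{K+1})+o(1). \tag{2}$$

In the same range, the single-string bound equals the right side of (1) up to $o(1)$. Each $c_k$ is given by finitely many integrals. The first is

$$c_1=\frac1{\sqrt{2\pi}}\int_0^\infty\Big(\max_{h\ge0}\big[e^{-(a-h)^2/2}+e^{-(a+h)^2/2}\big]-1\Big)\,da. \tag{3}$$

It lies between $\frac14$ and $\frac12$, and numerical integration gives $c_1\approx0.299$.

Since $m\rho=m^{5/2}/\sqrt n$, both lower bounds stop being exact at $m\approx n^{1/5}$, well before the familiar scale $n^{1/3}$. Beyond that point, finitely many terms of (2) still determine the redundancy to within $o(1)$, as long as $m\le n^{1/3-\epsilon}$. We know of no earlier evaluation of pattern redundancy to this accuracy for polynomially growing alphabets. We do not claim that the series in (2) converges or that $c_k\ne0$ for $k\ge2$, and we give no expansion when $m$ is of order $n^{1/3}$ or larger.

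Intuitively, the square roots of the $m$ symbol counts spread over an interval of length about $\sqrt{n/m}$. Exchanging two symbols yields a comparably likely string when their square roots are a bounded distance apart, and there are about $m^2/\sqrt{n/m}=m^{5/2}/\sqrt n$ such pairs. The later terms of (2) account for larger groups.

We use several existing ideas. The most likely distribution for a two-symbol pattern was found in [7], and the integrand of (3) is a Gaussian counterpart of that maximization. Grouping symbols with similar counts also underlies the approximation in [8]. The decomposition into cycles is familiar from the Bose gas [9], connected functions from the virial expansion [10], and the induction in Lemma 8 from the theory of polymer models [11]. The additional difficulty here is the maximization over distributions, which couples all the symbols. Lemmas 4 and 7 localize it.

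## 2 Patterns and their redundancy

Let $\Psi(\overline x)$ be the pattern of a string $\overline x\in\{1,\ldots,m\}^n$, and let $\Psi^n_m$ be the set of all such patterns. An *i.i.d.* distribution $p$ on $m$ symbols assigns to a pattern the probability

$$p(\overline\psi)=p\{\overline x:\Psi(\overline x)=\overline\psi\}.$$

By Shtarkov's formula [12], the worst-case redundancy of a collection of distributions is the logarithm of the sum of its maximum likelihoods. Let $\mu_j(\overline\psi)$ be the number of times $j$ occurs in $\overline\psi$. We abbreviate the three quantities of interest as

$$\hat R\stackrel{\rm def}{=}\hat R(\mathcal I^n_{m,\Psi})=\ln\sum_{\overline\psi\in\Psi^n_m}\max_p p(\overline\psi),$$

$$\hat R^-\stackrel{\rm def}{=}\hat R^-(\mathcal I^n_{m,\Psi})=\ln\sum_{\overline\psi\in\Psi^n_m}\prod_j\Big(\frac{\mu_j(\overline\psi)}{n}\Big)^{\mu_j(\overline\psi)},\qquad \hat R^0\stackrel{\rm def}{=}\hat R(\mathcal I^n_m)-\ln m!.$$

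For $m\ge n$, $\hat R^-$ is the quantity evaluated in [2]. A pattern with $k$ distinct symbols arises from $m!/(m-k)!$ strings, a number between $1$ and $m!$. Hence

$$\hat R^0\le\hat R^-\le\hat R. \tag{4}$$

Throughout, $m=m(n)\ge1$, $n\to\infty$, $\mathbb N=\{0,1,\ldots\}$ and $0^0=1$. The letters $C$ and $c$ denote positive constants that may change from line to line, and they are absolute unless subscripted. The $O$-terms may depend on integers declared to be fixed. For power series, $\preceq$ denotes inequality of all coefficients.

## 3 The generating function

We call $\xi=2\sqrt\mu$ the *position* of a count $\mu\in\mathbb N$. For $\theta\ge0$ and $\lambda=\theta^2/4$, let

$$\kappa(\theta,\mu)\stackrel{\rm def}{=}e^{\mu-\lambda}(\lambda/\mu)^\mu,\qquad\text{with }\kappa(\theta,0)=e^{-\lambda}.$$

The *gain* of $\overline\mu\in\mathbb N^k$ is

$$W(\overline\mu)\stackrel{\rm def}{=}\sup_{\overline\theta\in[0,\infty)^k}\ \sum_{\sigma\in S_k}\ \prod_{j=1}^k\kappa(\theta_{\sigma(j)},\mu_j), \tag{5}$$

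and the empty tuple has gain $1$. Define

$$w(\mu)=\frac{\mu^\mu e^{-\mu}}{\mu!},\qquad A(t)=\sum_{\mu\ge0}w(\mu)t^\mu,$$

$$F(u,t)=\sum_{k\ge0}\frac{u^k}{k!}\sum_{\overline\mu\in\mathbb N^k}W(\overline\mu)\prod_{j=1}^kw(\mu_j)t^{\mu_j}.$$

The generating function of [2] is $\exp(A(ez)-1)$. The series $F$ retains the gain, and therefore gives the redundancy exactly.

**Lemma 1.** For all $m,n\ge1$,

$$w(n)e^{\hat R}=[u^mt^n]F,\qquad w(n)e^{\hat R^0}=[u^mt^n]e^{uA},\qquad w(n)e^{\hat R^-}=[u^mt^n]\frac{e^{u(A-1)}}{1-u}.$$

**Proof** Let $\overline x$ have $k$ distinct symbols and counts $\overline\mu\in\mathbb N^m$. In (5), write $\theta_i^2/4=rp_i$, where $p$ is a probability vector. The sum over $\sigma$ becomes

$$e^{n-r}(r/n)^n\prod_j(\mu_j/n)^{-\mu_j}\sum_\sigma\prod_jp_{\sigma(j)}^{\mu_j}.$$

The best $r$ is $n$, and the last sum equals $(m-k)!\,p(\Psi(\overline x))$. Thus

$$W(\overline\mu)\prod_j(\mu_j/n)^{\mu_j}=(m-k)!\max_pp(\Psi(\overline x)).$$

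Summing the right side over all $\overline x$ gives $m!\,e^{\hat R}$. The first identity follows because

$$\binom n{\overline\mu}\prod_j(\mu_j/n)^{\mu_j}=\frac{\prod_jw(\mu_j)}{w(n)}.$$

The same equality gives the second identity. It also shows that the patterns with exactly $k$ symbols contribute $[t^n](A-1)^k/k!$ to $w(n)e^{\hat R^-}$. Summing over $k\le m$ gives the third. □

By Stirling's formula, $w(\mu)=(2\pi\mu)^{-1/2}(1+O(1/\mu))$. So $w(\mu)$ differs from $[t^\mu](2-2t)^{-1/2}$ by a summable sequence, and

$$A(e^{-z})=(2z)^{-1/2}+O(1)\qquad\text{uniformly for }0<\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le\pi. \tag{6}$$

## 4 Saddle-point analysis

We extract coefficients with a two-variable form of the method of Hayman [13] used in [2]. Let $s_0=m/(2n)$, so that $\rho/\sqrt{2s_0}=m$. Let $\mathcal B$ be the set of real pairs $(u,s)$ with $|\ln(u/\rho)|\le\frac14$ and $|s/s_0-1|\le\frac14$.

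**Lemma 2.** Let $n^{1/11}\le m=o(n^{1/3})$. Suppose that $H=\exp(uA+E)$, where $E=E_n(u,t)$ has real coefficients and is analytic and uniformly $o(m)$ for $|u|\le e\rho$, $|t|\le e^{-s_0/2}$. Then

$$\ln\frac{[u^mt^n]H}{w(n)}=\min_{(u,s)\in\mathcal B}\big\{\ln H(u,e^{-s})-m\ln u+ns\big\}-\frac12\ln(4\pi n)+o(1).$$

**Proof** Put $u=\rho e^\alpha$ and $t=e^{-s_0(1+\beta)}$, and write $Hu^{-m}t^{-n}=\rho^{-m}e^{mf(\alpha,\beta)}$. By (6),

$$f(\alpha,\beta)=e^\alpha(1+\beta)^{-1/2}-\alpha+\frac{1+\beta}2+o(1),$$

uniformly for $|\operatorname{Re}\alpha|\le1$, $|\operatorname{Re}\beta|\le\frac12$ and $|\operatorname{Im}\beta|\le\pi/s_0$. By Cauchy's estimates, the derivatives converge near the origin as well.

For real arguments, the limit function is strictly convex. Its minimum is at the origin, where its Hessian is $\begin{pmatrix}1&-1/2\\-1/2&3/4\end{pmatrix}$, with determinant $\frac12$. Hence the minimum $f_*$ of $f$ over $|\alpha|,|\beta|\le\frac14$ is attained at a critical point $(\alpha_*,\beta_*)\to(0,0)$. Cauchy's formula gives

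$$[u^mt^n]H=\frac{\rho^{-m}s_0}{(2\pi)^2}\int_{-\pi}^{\pi}\int_{-\pi/s_0}^{\pi/s_0}e^{mf(\alpha_*+ia,\,\beta_*+ib)}\,db\,da.$$

Fix $r>0$ so small that, on the disc $a^2+b^2\le r^2$, the cubic Taylor remainder is at most half the quadratic term in absolute value. Rescaling by $\sqrt m$ and using dominated convergence, the disc contributes $(1+o(1))\,e^{mf_*}\,2\sqrt2\,\pi/m$ to the integral.

Outside the disc,

$$\operatorname{Re}f-f_*=\operatorname{Re}\big[e^{ia}(1+ib)^{-1/2}\big]-1+o(1)\le-c.$$

This region contributes $O(s_0^{-1}e^{mf_*-cm})$, which is negligible since $m\ge n^{1/11}$.

Therefore $[u^mt^n]H\sim\rho^{-m}e^{mf_*}/(2\sqrt2\,\pi n)$. Dividing by $w(n)\sim(2\pi n)^{-1/2}$ proves the lemma. □

## 5 Preliminaries

The counts whose positions lie in any given unit interval have total $w$-weight at most $C$. Hence, for all real $y$ and all $r\ge1$,

$$\sum_{\mu\ge0}w(\mu)e^{-(2\sqrt\mu-y)^2/r^2}\le Cr. \tag{7}$$

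We next compare $\kappa$ with a Gaussian kernel.

**Lemma 3.** For $\theta\ge0$ and $\xi=2\sqrt\mu$,

$$\kappa(\theta,\mu)\le e^{-(\theta-\xi)^2/4}\qquad\text{and}\qquad\big|\kappa(\theta,\mu)-e^{-(\theta-\xi)^2/2}\big|\le\frac C{1+\xi}.$$

**Proof** The case $\mu=0$ is immediate. Otherwise, let $\theta=\xi(1+v)$. Then

$$-\ln\kappa=\frac{\xi^2}4\big[v^2+2(v-\ln(1+v))\big],$$

which gives the first claim.

If $|v|>\frac12$, both kernels are at most $e^{-\xi^2/16}$. If $|v|\le\frac12$, their exponents differ by $O(|\theta-\xi|^3/\xi)$, so the kernels differ by $O(|\theta-\xi|^3e^{-(\theta-\xi)^2/4}/\xi)=O(1/\xi)$. □

Accordingly, define the *Gaussian gain* of $\overline\xi\in\mathbb R^k$ by

$$V(\overline\xi)\stackrel{\rm def}{=}\sup_{\overline\theta\in\mathbb R^k}\sum_{\sigma\in S_k}\prod_{j=1}^ke^{-(\theta_{\sigma(j)}-\xi_j)^2/2}.$$

It is translation invariant. It is also Lipschitz, being a supremum of uniformly Lipschitz functions. When all $\xi_j\ge0$, the supremum may be restricted to $\theta_i\ge0$. So, by Lemma 3, counts $\overline\mu$ with positions $\overline\xi$ satisfy

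$$|W(\overline\mu)-V(\overline\xi)|\le\frac{C_k}{1+\min_j\xi_j}. \tag{8}$$

The following lemma bounds each cycle of a permutation by a quantity that does not involve $\overline\theta$. For a cycle $\gamma$ of $\sigma$, let

$$\chi(\gamma)\stackrel{\rm def}{=}\exp\Big(-\frac1{16}\sum_{j\in\gamma}(\xi_j-\xi_{\sigma(j)})^2\Big).$$

Reordering $\overline\theta$ does not change the sums that define $W$ and $V$, so we always take $\overline\theta$ to be in the same order as $\overline\xi$.

**Lemma 4.** Let $U$ be $W$ or $V$, evaluated at $k$ points.

(a) In the term of $U$ indexed by $\sigma$, the factors with $j\in\gamma$ have product at most $\chi(\gamma)$.

(b) Split the points into groups, and suppose that points in different groups are at least $g\ge0$ apart in position. Then

$$0\le U-\prod_{\text{groups }B}U(B)\le k!\,e^{-g^2/16}.$$

Moreover, $1\le U\le k!$.

**Proof** (a) Let $d^2=\sum_{j\in\gamma}(\theta_{\sigma(j)}-\xi_j)^2$. By Lemma 3, the product is at most $e^{-d^2/4}$. Since $\sigma$ permutes $\gamma$, the rearrangement inequality gives

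$$\sum_{j\in\gamma}(\theta_{\sigma(j)}-\xi_{\sigma(j)})^2=\sum_{j\in\gamma}(\theta_j-\xi_j)^2\le d^2.$$

By the triangle inequality, $\sum_{j\in\gamma}(\xi_j-\xi_{\sigma(j)})^2\le4d^2$, as required.

(b) The sum over the permutations that preserve every group factorizes, and its supremum is $\prod_BU(B)$. By (a), every other permutation contributes at most $e^{-g^2/16}$. Finally, both kernels are at most $1$, and they equal $1$ at $\theta=\xi$. □

Write $\chi(\overline\mu)$ for the weight of the cycle $(1\,2\cdots k)$ at the positions of $\overline\mu\in\mathbb N^k$. Part (a) and the exponential formula give

$$F\preceq\exp\Big(\sum_{k\ge1}u^k\Lambda_k(t)\Big),\qquad\Lambda_k(t)\stackrel{\rm def}{=}\frac1k\sum_{\overline\mu\in\mathbb N^k}\chi(\overline\mu)\prod_jw(\mu_j)t^{\mu_j}. \tag{9}$$

Drop one step of the cycle and sum over $\mu_k,\ldots,\mu_2$ using (7). This shows that $\Lambda_k(t)\le C^{k-1}A(t)$ for $0<t<1$. Hence $F$ converges absolutely for $|u|\le c$ and $|t|<1$.

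For a symmetric function $U$ of finite tuples, its *connected part* $U^c$ is defined recursively by

$$U(S)=\sum_{\text{partitions }\pi\text{ of }S}\ \prod_{B\in\pi}U^c(B).$$

We use three standard facts [10]:

- $U^c(S)$ is a polynomial in the values of $U$ on the subsets of $S$.
- $U^c(S)=0$ if $S$ splits into nonempty $S_1,S_2$ with $U(B)=U(B\cap S_1)\,U(B\cap S_2)$ for all $B\subseteq S$.
- Taking the logarithm of an exponential generating function such as $F$ replaces $U$ by $U^c$.

The first two facts and Lemma 4(b) show that, for $k\ge2$,

$$|V^c(\overline\xi)|\le C_ke^{-g^2/16}, \tag{10}$$

where $g$ is the largest gap between consecutive points. We may therefore define $b_1=1$ and

$$b_k\stackrel{\rm def}{=}\frac1{k!\,(2\pi)^{(k-1)/2}}\int_{\mathbb R^{k-1}}V^c(0,h_2,\ldots,h_k)\,d\overline h,\qquad k\ge2. \tag{11}$$

## 6 Small and large alphabets

Two ranges of $m$ lie outside Lemma 2. We treat them directly.

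**Lemma 5.** For all $m,n\ge1$, we have $\hat R-\hat R^0\le Cm^5/\sqrt n$.

**Proof** Let $k\ge2$ counts sum to $N$. The point $y=2\sqrt{N/k}$ lies between their smallest and largest positions. By the Cauchy–Schwarz inequality, $(\xi_j-y)^2\le k\sum_i(\xi_i-\xi_{i+1})^2$ for each $j$, with indices taken cyclically. Hence

$$\chi(\overline\mu)\le\prod_je^{-(\xi_j-y)^2/(16k^2)}.$$

The largest count has weight at most $C\sqrt k\,w(N)$, and it is determined by the others. Choosing its index and summing over the other counts by (7), we obtain $\Lambda_k\preceq(Ck^2)^{k-1}A$.

Only cycles with $k\le m$ affect the coefficient of $u^m$. With $a=Cm^2$ and $Z_j=[t^n]A^j$, (9) therefore gives

$$[u^mt^n]F\le[u^mt^n]\exp\Big(\frac{uA}{1-au}\Big)=\sum_{i=0}^{m-1}\binom{m-1}ia^i\frac{Z_{m-i}}{(m-i)!}.$$

Next, $[t^\mu]A^2$ is a sum of $\mu+1$ terms, each at least $c/(\mu+1)$. So $[t^\mu]A^2\ge c\sqrt\mu\,w(\mu)$. By symmetry, for $j\ge1$,

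$$Z_{j+1}\ge\frac cj\sum_{\mu_1+\cdots+\mu_j=n}\Big(\sum_i\sqrt{\mu_i}\Big)\prod_iw(\mu_i)\ge\frac{c\sqrt n}jZ_j.$$

Dividing the bound on $[u^mt^n]F$ by $Z_m/m!$ and using Lemma 1,

$$e^{\hat R-\hat R^0}\le\sum_{i\ge0}\frac{(am^2)^i}{i!}\Big(\frac{Cm}{\sqrt n}\Big)^i\le e^{Cm^5/\sqrt n}.\qquad□$$

**Lemma 6.** If $m^3\ge\delta n$ for a fixed $\delta>0$, then $\hat R-\hat R^0\ge c_\delta m$ for all large $n$.

**Proof** By Lemma 1, it suffices to show that $W(\overline\mu)\ge e^{c_\delta m}$ whenever $\overline\mu\in\mathbb N^m$ sums to $n$.

At least half of the counts are at most $2n/m$, and so have positions at most $m\sqrt{8/\delta}$. Sort these counts and match consecutive ones into at least $\lfloor m/4\rfloor$ disjoint pairs. The distances within the pairs sum to at most $m\sqrt{8/\delta}$. Hence at least half of the pairs are at distance $g\le C_\delta$.

At most one pair contains exactly one zero, and a pair of zeros has gain $2$. For positive counts $\mu,\nu$ at distance $g$, taking $\overline\theta=\overline\xi$ gives

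$$W(\mu,\nu)\ge1+e^{-(\mu-\nu)\ln(\mu/\nu)}\ge1+e^{-g^2(1+g/4)}.$$

The lemma follows from the lower bound in Lemma 4(b). □

## 7 Separating the counts

We now bound $F$ above and below by series whose logarithms we can control.

Let $D\ge1$, and divide the positions into *cells* $[iD,(i+1)D)$, $i\in\mathbb N$. A *run* of $\overline\mu$ consists of the counts in a maximal interval of occupied cells. Distinct runs are more than $D$ apart. Let $W_D(\overline\mu)$ be the product of the gains of the runs, and define $F_D$ like $F$, with $W_D$ in place of $W$.

Call a cycle *long* if one of its steps has $|\xi_j-\xi_{\sigma(j)}|>D$. Let $L_D(u,t)$ be the part of $\sum_ku^k\Lambda_k(t)$ that comes from long cycles.

**Lemma 7.** We have $F_D\preceq F\preceq F_D\,e^{L_D}$. Moreover, for $|u|\le c$, $|t|\le e^{-s}$ and $0<s\le1$,

$$|L_D(u,t)|\le C|u|^2s^{-1/2}e^{-D^2/32}.$$

**Proof** The first inequality follows from Lemma 4(b).

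For the second, fix $\overline\theta$, and classify each permutation by the union $S$ of its long cycles. Bound the long cycles by Lemma 4(a). On the complement $S'$ of $S$, every step is at most $D$, so the permutation preserves each run of the subtuple $\overline\mu_{S'}$. The sum over all such permutations of $S'$ is at most $W_D(\overline\mu_{S'})$. Therefore

$$W(\overline\mu)\le\sum_SW_D(\overline\mu_{S'})\sum_{\tau}\prod_{\gamma\in\tau}\chi(\gamma),$$

where $\tau$ ranges over the permutations of $S$ all of whose cycles are long. The exponential formula gives $F\preceq F_De^{L_D}$.

A long cycle has length at least $2$ and satisfies $\chi\le e^{-D^2/32}\chi^{1/2}$. Summing along the cycle by (7), we obtain

$$|L_D|\le e^{-D^2/32}A(e^{-s})\sum_{k\ge2}C^{k-1}|u|^k.$$

The claim follows from (6). □

**Lemma 8.** For $|u|\le c/D$, $|t|\le e^{-s}$ and $0<s\le1$, the series $F_D$ has an analytic logarithm, and $|\ln F_D|\le Cs^{-1/2}$.

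**Proof** Let $\zeta_{ij}$ be the sum of the terms of $F$ whose occupied cells are exactly $i,\ldots,j$, and let $\ell=j-i+1$.

Apply (9) to the counts in these cells only, and use (7). At $t=1$ and $u=v>0$, the terms supported on these cells sum to at most $\exp(\ell D\sum_{k\ge1}C^kv^k)$. This is at most $e^\ell$ when $v$ is a sufficiently small constant divided by $D$.

Each term of $\zeta_{ij}$ has at least $\ell$ counts, all at least $i^2/4$. Hence, for $|u|\le v/20$,

$$|\zeta_{ij}|\le(e/20)^\ell\,\omega_i,\qquad\text{where }\omega_i=e^{-si^2/4}.$$

Fix $N$. Let $Y_i$ be the sum of the terms of $F_D$ supported on cells $i,\ldots,N$, with $Y_i=1$ for $i>N$. Either cell $i$ is empty or it begins a run, so

$$Y_i=Y_{i+1}+\sum_{j=i}^N\zeta_{ij}Y_{j+2}.$$

We show by downward induction that $|Y_i/Y_{i+1}-1|\le\omega_i/2$. The induction hypothesis gives $|Y_{j+2}/Y_{i+1}|\le2^\ell$, and therefore

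$$|Y_i/Y_{i+1}-1|\le\omega_i\sum_{\ell\ge1}(e/10)^\ell\le\omega_i/2.$$

It follows that $Y_0$ has an analytic logarithm bounded by $\sum_i\omega_i\le Cs^{-1/2}$, uniformly in $N$. As $N\to\infty$, $Y_0\to F_D$, and Montel's theorem completes the proof. □

We can now write

$$\ln F_D=\sum_{k\ge1}A_k(t)u^k,\qquad A_k(t)=\frac1{k!}\sum_{\overline\mu\in\mathbb N^k}W_D^c(\overline\mu)\prod_jw(\mu_j)t^{\mu_j},$$

where $A_1=A$. Apply Cauchy's estimates to Lemma 8, and halve the constant $c$. For every $M\ge1$, in the region of that lemma,

$$\Big|\sum_{k>M}A_k(t)u^k\Big|\le C_M\,s^{-1/2}(D|u|)^{M+1}. \tag{12}$$

## 8 Gaussian approximation

Each coefficient $A_k$ is governed by the constant $b_k$ of (11).

**Lemma 9.** For fixed $k\ge2$, uniformly in $D\ge1$ and $0<s\le\frac12$,

$$A_k(e^{-s})=\frac{b_k}{\sqrt{2ks}}+O\Big(D^{k-1}\ln\frac1s+e^{-D^2/32}s^{-1/2}\Big).$$

**Proof** For $\overline y\in[0,\infty)^k$, let $\mu_j=\lfloor y_j^2/4\rfloor$ and $y_*=\min_jy_j$, and let $\Delta$ be the diameter of $\overline y$.

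The values of $y_j$ that give a count $\mu$ form an interval of length $2(\sqrt{\mu+1}-\sqrt\mu)$. This length is at most $2$ and is $O(1/(1+y_j))$. By Stirling's formula, $w(\mu)$ equals this length times $(2\pi)^{-1/2}(1+O(1/(1+y_j)))$. Also, $e^{-s\mu_j}=e^{-sy_j^2/4}(1+O(s))$. Thus

$$k!\,(2\pi)^{k/2}A_k(e^{-s})=\int W_D^c(\overline\mu)\Big(1+O\Big(s+\frac1{1+y_*}\Big)\Big)e^{-s\|\overline y\|^2/4}\,d\overline y.$$

Apply Lemma 4(b), the bound (8) and the Lipschitz property of $V$ to every subtuple. All the values involved are bounded, so

$$W_D^c(\overline\mu)=V^c(\overline y)+O\Big(e^{-D^2/16}+\frac1{1+y_*}\Big).$$

On the region $\Delta\le kD+2$, the error terms integrate to

$$O\Big(D^{k-1}\big(e^{-D^2/16}s^{-1/2}+s^{1/2}+\ln\tfrac1s\big)\Big),$$

which is within the claimed bound.

If $\Delta>kD+2$, then $\overline\mu$ has at least two runs, so $W_D^c(\overline\mu)=0$. In this region $\overline y$ has a gap larger than $D$. By (10), the integral of $|V^c(\overline y)|e^{-s\|\overline y\|^2/4}$ over the region is $O(e^{-D^2/32}s^{-1/2})$.

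It remains to evaluate $\int V^c(\overline y)e^{-s\|\overline y\|^2/4}d\overline y$ over the whole orthant. Fix the differences $h_j=y_j-y_1$, and integrate over $y_*\ge0$. Since $ky_*^2\le\|\overline y\|^2\le k(y_*+\Delta)^2$, the Gaussian factor integrates to $\sqrt{\pi/(ks)}+O(\Delta)$. By (10), $\Delta|V^c|$ is integrable in $\overline h$. The lemma now follows from (11). □

## 9 Evaluation of coefficients

Define the formal power series

$$Q(u)\stackrel{\rm def}{=}\sum_{k\ge1}\frac{b_k}{\sqrt k}u^k,$$

and define $c_1,c_2,\ldots$ by eliminating $u$ from

$$\sum_{k\ge1}kc_k\rho^k=1-\frac{Q(u)}{uQ'(u)},\qquad\rho=u\,Q'(u)^{3/2}\Big(\frac{Q(u)}u\Big)^{-1/2}. \tag{13}$$

The coefficient $c_k$ depends only on $b_2,\ldots,b_{k+1}$. For example,

$$c_1=\frac{b_2}{\sqrt2},\qquad c_2=\frac{b_3}{\sqrt3}-\frac98b_2^2.$$

For two points, the best $\theta_1,\theta_2$ are symmetric about their midpoint, so

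$$V(0,\sqrt2a)=\max_{h\ge0}\big[e^{-(a-h)^2/2}+e^{-(a+h)^2/2}\big]\qquad\text{for }a\ge0.$$

As $V^c=V-1$ on pairs, this gives (3). The maximum is at least $1+e^{-2a^2}$, by taking $h=a$, and it is at most $1+e^{-a^2/2}$. Hence $\frac14\le c_1\le\frac12$.

**Theorem 10.** Fix $K\ge0$, and let $m=o(n^{1/3})$. Then $\hat R^-=\hat R^0+o(1)$, and

$$\hat R=\hat R^-+m\sum_{k=1}^Kc_k\Big(\frac{m^3}n\Big)^{k/2}+O\Big(m\Big(\frac{m^3}n\Big)^{(K+1)/2}\Big)+o(1).$$

If in addition $m\ge n^{1/11}$, then

$$\hat R^-=\frac m2\ln\frac{e^3n}{m^3}-\frac12\ln(4\pi n)+o(1).$$

**Proof** For $m<n^{1/11}$ we have $m\rho\to0$, and the theorem follows from (4) and Lemma 5. So assume that $m\ge n^{1/11}$.

Take $D=\ln(1/\rho)$ and $M=K+2$, and let $Q_M$ be $Q$ truncated at degree $M$. Let $H$ be either $F_D$ or $F_De^{L_D}$. By Lemma 7, the coefficient $[u^mt^n]F$ lies between the coefficients of these two series. It therefore suffices to show that both have the required expansion.

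Note that $s_0^{-1/2}=\sqrt2\,m/\rho$ and $D\rho\to0$. By Lemma 7 and by (12) for the terms of degree above $1$, we have $\ln H-uA=O(m\rho D^2)=o(m)$ on the polydisc of Lemma 2. That lemma therefore applies to $H$.

On $\mathcal B$, Lemmas 7 and 9 together with (6) and (12) give

$$\ln H(u,e^{-s})=\frac{Q_M(u)}{\sqrt{2s}}+O\big(\rho+\rho^2D\ln n+m\rho\,e^{-D^2/32}+m\rho^MD^{M+1}\big).$$

The first error term is $o(1)$, and the last two are $O(m\rho^{K+1})$. If $\rho\le1/\ln n$, the second is at most $\rho D=o(1)$. Otherwise, $m\rho^{K+1}=n^{1/3}\rho^{K+5/3}$ exceeds $\ln n$ for large $n$, and absorbs it. The total error is thus $O(m\rho^{K+1})+o(1)$.

We now minimize $Q_M(u)/\sqrt{2s}-m\ln u+ns$ over $\mathcal B$. For given $u$, the best $s$ is $s_0(Q_M(u)/\rho)^{2/3}$. For large $n$ this lies in the allowed range, because $\frac34<e^{-1/6}$ and $e^{1/6}<\frac54$. Writing $u=\rho e^\alpha$, the minimum equals $m\Phi(\rho)-m\ln\rho$, where

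$$\Phi(\rho)=\min_{|\alpha|\le1/4}\Big\{\frac32\Big(\frac{Q_M(\rho e^\alpha)}\rho\Big)^{2/3}-\alpha\Big\}.$$

The expression in braces is analytic in $(\rho,\alpha)$ for small $\rho$. At $\rho=0$ it equals $\frac32e^{2\alpha/3}-\alpha$, which has a unique, nondegenerate minimum of $\frac32$ at $\alpha=0$. By the implicit function theorem, $\Phi$ is analytic near $0$.

At the minimizer, $\rho^{2/3}=uQ_M'(u)\,Q_M(u)^{-1/3}$. Differentiating in $\rho$ there gives

$$\rho\,\Phi'(\rho)=1-\frac{Q_M(u)}{uQ_M'(u)}.$$

These are the equations (13) with $Q_M$ in place of $Q$, and the truncation does not affect $c_1,\ldots,c_K$. Hence $\Phi(\rho)=\frac32+\sum_{k=1}^Kc_k\rho^k+O(\rho^{K+1})$. By Lemmas 1 and 2,

$$\hat R=\frac32m-m\ln\rho-\frac12\ln(4\pi n)+m\sum_{k=1}^Kc_k\rho^k+O(m\rho^{K+1})+o(1).$$

Finally, Lemma 2 also applies to $e^{uA}$ and to $e^{u(A-1)}/(1-u)$. On $\mathcal B$, both have logarithm $u/\sqrt{2s}+O(\rho)$. The same minimization with $u$ in place of $Q_M(u)$ gives $\Phi=\frac32$. So $\hat R^0$ and $\hat R^-$ both equal $\frac32m-m\ln\rho-\frac12\ln(4\pi n)+o(1)$, and the theorem follows. □

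**Corollary 11.**

(a) For any sequence $m=m(n)$,

$$\hat R(\mathcal I^n_{m,\Psi})=\hat R(\mathcal I^n_m)-\ln m!+o(1)\quad\text{if and only if}\quad m=o(n^{1/5}).$$

(b) For $m=o(n^{1/3})$, the single-string bound is exact to within $o(1)$ if and only if $m=o(n^{1/5})$. If $m\sim\tau n^{1/5}$ for a constant $\tau>0$, its loss tends to $c_1\tau^{5/2}$.

(c) For fixed $K\ge0$ and $m=o\big(n^{(K+1)/(3K+5)}\big)$,

$$\hat R(\mathcal I^n_{m,\Psi})=\hat R(\mathcal I^n_m)-\ln m!+m\sum_{k=1}^Kc_k\Big(\frac{m^3}n\Big)^{k/2}+o(1).$$

For every $\epsilon>0$, some $K$ covers all $m\le n^{1/3-\epsilon}$.

**Proof** In (c), $m\rho^{K+1}\to0$, so Theorem 10 gives the formula. The exponents $(K+1)/(3K+5)$ increase to $\frac13$.

With $K=1$, Theorem 10 shows that $\hat R-\hat R^-$ and $\hat R-\hat R^0$ both equal $(c_1+o(1))m^{5/2}/\sqrt n+o(1)$ whenever $\rho\to0$. Since $c_1\ge\frac14$, this proves (b), and it proves (a) along every subsequence on which $\rho\to0$. Along a subsequence on which $\rho$ is bounded away from zero, Lemma 6 gives $\hat R-\hat R^0\to\infty$. □

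## References

[1] J. Åberg, Y.M. Shtarkov, and B.J.M. Smeets. Multialphabet coding with separate alphabet description. In *Proceedings of Compression and Complexity of Sequences*, 1997.

[2] N. Jevtić, A. Orlitsky, and N.P. Santhanam. A lower bound on compression of unknown alphabets. *Theoretical Computer Science*, 332, 2005.

[3] A. Orlitsky, N.P. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50(7):1469–1481, 2004.

[4] W. Szpankowski and M.J. Weinberger. Minimax pointwise redundancy for memoryless models over large alphabets. *IEEE Transactions on Information Theory*, 58(7):4094–4104, 2012.

[5] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A.T. Suresh. Tight bounds for universal compression of large alphabets. In *Proceedings of the IEEE International Symposium on Information Theory*, 2013.

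[6] G.I. Shamir. Universal lossless compression with unknown alphabets—the average case. *IEEE Transactions on Information Theory*, 52(11), 2006. arXiv:cs/0603068.

[7] A. Orlitsky, N.P. Santhanam, K. Viswanathan, and J. Zhang. On modeling profiles instead of values. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4175.

[8] D.S. Pavlichin, J. Jiao, and T. Weissman. Approximate profile maximum likelihood. arXiv:1712.07177, 2017.

[9] R.P. Feynman. Atomic theory of the λ transition in helium. *Physical Review*, 91:1291–1301, 1953.

[10] D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.

[11] R.L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *American Mathematical Society Translations, Series 2*, 177:59–81, 1996.

[12] Y.M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.

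[13] W.K. Hayman. A generalisation of Stirling's formula. *Journal für die reine und angewandte Mathematik*, 196:67–95, 1956.
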